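# The Optimal Radius of the Cumulant Hessian Normality Test against Bounded Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The normality test of Chan, Ling, Tang and Yam compares the Hessian of the empirical cumulant generating function with the identity matrix on a ball of radius $R$. In simulations it is unusually powerful against alternatives with bounded support. In this article, we determine the probability that it fails to reject such an alternative. The smallest type II error attainable by any test of $p$-variate normality is $\{(1+o(1))\Theta(f)(2\log n)^{-p/2}\}^n$, with an explicit constant $\Theta(f)$, and the Hessian test attains it when $R\sim\sqrt{2\log n}$. In the univariate case no other radius does. If $R/\sqrt{2\log n}\to\rho$, the error against a symmetric unimodal alternative is larger by a factor $\{\kappa(\rho)+o(1)\}^{-n}$. The function $\kappa$ is given by complete elliptic integrals for $\rho<1$, is piecewise algebraic for $\rho>1$, and equals one only at $\rho=1$. For a fixed radius the factor is $\{(1+o(1))\log\log n\}^{n/2}$. Hence the Shapiro–Wilk test, which we show to be optimal, eventually overtakes the Hessian test with any fixed radius.

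## 1 Introduction

Many recent tests of normality are weighted $L^2$-statistics built from an empirical transform; see Ebner and Henze (2020) for a review. The tests of Henze and Koch (2020) and Henze and Visagie (2020) use the moment generating function, and their theory covers null limits and consistency for a fixed tuning parameter. Chan et al. (2023) use the Hessian of the cumulant generating function on a ball of radius $R$. Their simulations show two things that this theory does not explain. Against many bounded alternatives their test beats even that of Shapiro and Wilk (1965), and its power against them peaks near $R=3$.

In this article, we ask which radius is best against bounded alternatives, and whether the advantage survives in large samples. Let $X_1,\dots,X_n$ be a random sample in $\mathbb R^p$, with mean $\overline X_n$, covariance matrix $S_n$ (divisor $n$) and scaled residuals $Z_{n,i}=S_n^{-1/2}(X_i-\overline X_n)$. The hypothesis $H_0$ is that the sample is nondegenerate normal. Put
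$$\Lambda_n(t)=\log\Big(\frac1n\sum_{i=1}^ne^{t^\top Z_{n,i}}\Big),\qquad b=\sqrt{2\log n},$$
and let $\mathcal B$ be the closed unit ball. For $p=1$ the test statistic is
$$U_R=\int_{-R}^R\{\Lambda_n''(t)-1\}^2dt .$$
For $p\ge2$ it is $T_R=\max\{(H_R-\mathbb E_0H_R)/SD_0(H_R),\ (D_R-\mathbb E_0D_R)/SD_0(D_R)\}$, where
$$H_R=\frac1{|\mathcal B|}\int_{\mathcal B}\sum_{i<j}\{\partial_{ij}\Lambda_n(R\tau)\}^2d\tau,\qquad D_R=\frac1{|\mathcal B|}\int_{\mathcal B}\sum_i\{\partial_{ii}\Lambda_n(R\tau_ie_i)-1\}^2d\tau .$$
Chan et al. (2023) evaluate these integrals at $N$ uniform random points and simulate the null moments. We work with the exact quantities. The level $\alpha\in(0,1)$ is fixed, and each test rejects above its null $(1-\alpha)$-quantile. The radius $R=R_n$ may depend on $n$, with $\inf R_n>0$.

Let $\mathcal F_p$ be the class of densities $f$ whose support is a compact convex set $\mathcal C$, and which are continuous on $\mathcal C$ and positive in its interior. It includes the uniform, truncated normal and bounded beta densities and their products. Write $\beta_n$ for the probability that a test accepts $H_0$ under $f$.

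The classical way to compare tests at a fixed level and a fixed alternative is through the exponential rate of $\beta_n$ (Hodges and Lehmann, 1956; Kallenberg and Kourouklis, 1992). Here the optimal rate is infinite, since every normal law has infinite Kullback–Leibler divergence from $f$. We therefore find the asymptotic behaviour of $\beta_n^{1/n}$ itself, including the constant. We know of no earlier result of this kind for these tests.

Three lines of earlier work are used. The studentized range of David et al. (1954) is the best invariant statistic against the uniform law (Uthoff, 1970), and the range of the residuals drives our results too. The changes in null behaviour at $R=b/2$ and $R=b$ are those of the random energy model (Bovier et al., 2002). Finally, Polyanskiy and Wu (2020) showed that laws on $[-a,a]$ approximate the Gaussian Laplace transform on a fixed complex disc at the optimal rate $e^{-\Theta(a^2\log a)}$, and that Gauss–Hermite quadrature attains it. Our result for a fixed radius builds on their moment-matching idea. For growing radii we need the exact exponent on a real interval of length proportional to $a$, which is Proposition 1.

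Section 2 gives the critical values and Section 3 the type II errors. Section 4 compares the results with the published simulations, and Section 5 concludes. All proofs are in the Appendix.

## 2 Asymptotic Null Behaviour

Under $H_0$ the law of the scaled residuals is free of parameters, so we may take $X_i\sim N_p(0,\mathbf I_p)$. The first lemma describes the Hessian at points that grow with $n$.

**Lemma 1.** *Under $H_0$, $\sup_n\sup_{\|t\|\le2b}\mathbb E\|\nabla^2\Lambda_n(t)\|^j<\infty$ for each $j$. If $\limsup\|t_n\|/b<1$, then $\nabla^2\Lambda_n(t_n)\to\mathbf I_p$ in probability.*

Let $u_n$ be the critical value of $U_R$, and define
$$\eta_0(\rho)=\tfrac14-\tfrac12\rho^2\quad(0\le\rho\le\tfrac12),\qquad \eta_0(\rho)=\tfrac12(1-\rho)^2\quad(\tfrac12\le\rho\le1).$$
Note that $\eta_0$ is continuous and decreasing, and that $\eta_0(\rho)\le(1-\rho)^2/2$.

**Theorem 1.** *Suppose that $R/b\to\rho\in[0,\infty]$.*

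(a) *If $p=1$ and $\rho<1$, then $u_n=\exp[-\{2\eta_0(\rho)+o(1)\}b^2]$.*

(b) *If $p=1$ and $\rho\ge1$, then $u_n=2R-2b+o(b)$.*

(c) *If $p\ge2$ and $\rho=1$, then $H_R+D_R\to0$ uniformly over the samples accepted by $T_R$.*

## 3 Type II Error

A sample from $f$ can pass as normal by being so concentrated that the boundary of $\mathcal C$ lies many standard deviations away. The error is therefore governed by the least spread of the scaled residuals that a test will accept. Define
$$\Theta(f)=(2\pi e)^{p/2}\sup\{f(x_0)\det A:\ A\text{ positive definite},\ x_0+A\mathcal B\subset\mathcal C\}.$$

**Theorem 2.** *Let $f\in\mathcal F_p$.*

(a) *Every sequence of level $\alpha$ tests of $H_0$ satisfies $\liminf b^p\beta_n^{1/n}\ge\Theta(f)$.*

(b) *If $R/b\to1$, then $b^p\beta_n^{1/n}\to\Theta(f)$ for $U_R$ when $p=1$, and for $T_R$ when $p\ge2$.*

(c) *For $p=1$, the Shapiro–Wilk test also satisfies $b\beta_n^{1/n}\to\Theta(f)$.*

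We call a test *optimal* at $f$ if it attains this limit. For the uniform law on a cube, the optimal error is $\{(1+o(1))\pi e/(4\log n)\}^{np/2}$.

From now on $p=1$. For a radius below $b$, we must know how short the support of a law can be when its moment generating function is nearly Gaussian on $[-R,R]$. For a compactly supported finite measure $\mu$, put
$$M_\mu(t)=\int e^{tx}\mu(dx),\qquad\mathcal E_\mu(t)=M_\mu(t)e^{-t^2/2}-1 .$$
Let $K,E$ be the complete elliptic integrals of modulus $k\in(0,1)$, and $K',E'$ those of modulus $\sqrt{1-k^2}$. Call $(\rho,\kappa,\eta)$ an *extremal triple* if, for some $k$ and some $\theta>0$,
$$\rho=\theta(K-E),\qquad\kappa=\theta kK,\qquad\eta=\frac{\pi\theta^2}4\{k^2KK'-(K-E)E'\}.\tag{1}$$
Let $\phi$ be the standard normal density.

**Proposition 1.** *Let $(\rho,\kappa,\eta)$ be an extremal triple. For each positive $\kappa'\ne\kappa$ there is $\gamma>0$ such that the following holds for all large $b$.*

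(a) *If $\kappa'<\kappa$, every compactly supported finite measure $\mu\ge0$ on $(-\infty,\kappa'b]$ satisfies*
$$\sup_{|t|\le(\rho-\gamma)b}|\mathcal E_\mu(t)|\ge e^{-(\eta-\gamma)b^2}.$$

(b) *If $\kappa'>\kappa$, there is a finite measure $\mu$ on $[-\kappa'b,\kappa'b]$, with $\mu\ge(1-b^{-4})\phi(x)dx$ on that interval, such that*
$$\sup_{|t|\le(\rho+\gamma)b}|\mathcal E_\mu(t)|\le e^{-(\eta+\gamma)b^2}.$$

The ratio $\eta/\rho^2$ in (1) tends to $\infty$ as $k\to0$ and to $0$ as $k\to1$. So every positive pair $(\rho,\eta)$ belongs to an extremal triple, and by Proposition 1 it determines $\kappa$.

Set $\kappa(0)=0$ and $\kappa(1)=1$. For $0<\rho<1$, define $\kappa(\rho)$ by requiring that $(\rho,\kappa(\rho),\eta_0(\rho))$ be extremal. For $\rho>1$, let $\varphi=(1+\sqrt5)/2$, $\rho_*=1+2\cos(2\pi/9)$ and $r=\min(\rho,\rho_*)$, and define
$$\kappa(\rho)=\begin{cases}\rho-\sqrt{\rho(\rho-1)},&1<\rho\le\varphi,\\[1mm]\dfrac{3+r^2-\sqrt{(r-1)^4+4(r-1)}}{4r},&\varphi<\rho\le\infty .\end{cases}$$

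**Theorem 3.** *Let $f\in\mathcal F_1$ and $R/b\to\rho\in[0,\infty]$. The test $U_R$ satisfies*
$$\liminf_{n\to\infty}b\,\beta_n^{1/n}\ge\Theta(f)/\kappa(\rho).$$
*The limit exists and equals the right side if $\rho\le1$, or if $f$ attains its maximum at the midpoint of $\mathcal C$. Moreover, $\kappa(\rho)<1$ for $\rho\ne1$. Consequently, for each $f\in\mathcal F_1$, the test is optimal at $f$ if and only if $R\sim\sqrt{2\log n}$.*

The last theorem makes the case $\rho=0$ precise for a fixed radius.

**Theorem 4.** *If $R$ is fixed and $f\in\mathcal F_1$, the test $U_R$ satisfies*
$$\beta_n^{1/n}\sim\Theta(f)\sqrt{\frac{\log\log n}{2\log n}} .$$

## 4 Comparison with Simulation Studies

Some values of $\kappa$ are as follows.

| $\rho$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 1.25 | 1.5 | 2 | $\ge\rho_*\approx2.53$ |
|---|---|---|---|---|---|---|---|---|---|
| $\kappa(\rho)$ | 0 | 0.67 | 0.82 | 0.91 | 1 | 0.69 | 0.63 | 0.60 | 0.59 |

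The sample sizes in Chan et al. (2023) are $25,50,100$ and $200$, for which $b=2.54,\ 2.80,\ 3.03$ and $3.26$. Their recommended $R=3$ is thus close to the asymptotically optimal radius throughout their study. Their Table 1 reports the following rejection percentages for $n=50$.

| $R$ | 1 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| Uniform | 0 | 77 | 93 | 92 | 92 | 87 |
| Beta(2,2) | 0 | 15 | 33 | 29 | 23 | 16 |

The power collapses for small radii, peaks near $b$, and stays substantial for large radii. The agreement with $\kappa$ is only qualitative, as one should expect from asymptotics in $\log n$.

## 5 Conclusion

With $R\sim\sqrt{2\log n}$, the cumulant Hessian test is optimal against every alternative in $\mathcal F_p$, in every dimension. In one dimension no other radius is optimal, and any fixed radius eventually loses to the Shapiro–Wilk test by a superexponential factor. We have not proved the converse for $p\ge2$, and we make no claim for a fixed number $N$ of evaluation points. Our results also do not compare optimal tests at the finer scale $e^{o(n)}$.

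## 6 Appendix

Throughout, $C$ denotes constants that may change from line to line, $G$ is standard normal, and $\Phi$ is the standard normal distribution function. A sample $Y$ is identified with its empirical measure, and $\Lambda_Y=\log M_Y$. The Hessian of $\Lambda_Y$ at $t$ is the covariance of $Y$ under the probability weights $w_i(t)\propto e^{t^\top Y_i}$.

We record three facts for $p=1$. If $Y$ has standard deviation $s$, its residuals satisfy $\Lambda_n''(t)=s^{-2}\Lambda_Y''(t/s)$, so that
$$U_R-2R=\int_{|t|\le R/s}\{s^{-3}\Lambda_Y''(t)^2-2s^{-1}\Lambda_Y''(t)\}dt.\tag{2}$$
Since $\Lambda_n(0)=\Lambda_n'(0)=0$, the Cauchy–Schwarz inequality gives
$$|\Lambda_n(t)-t^2/2|\le R^{3/2}U_R^{1/2},\qquad|t|\le R.\tag{3}$$
Finally, the tilted measure increases stochastically with $t$. Hence, if all $Y_i\le c$,
$$\Lambda_Y''(t)\le\sum_iw_i(t_0)(c-Y_i)^2,\qquad t\ge t_0.\tag{4}$$

### 6.1 Proofs for Section 2

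**Proof of Lemma 1.** We first treat $\Lambda_X$, where $X_i\sim N_p(0,\mathbf I_p)$. For a polynomial $P$ and $\|t\|\le b$, let
$$A_P(t)=\frac1n\sum_iP(X_i-t)\,e^{t^\top X_i-\|t\|^2/2}\,\mathbf 1\{t^\top X_i\le b\|t\|\}.$$
Completing the square shows that $|\mathbb EA_P(t)-\mathbb EP(G)|\le Cb^Ce^{-(b-\|t\|)^2/2}$, and that the variance is at most $Cb^Cn^{-1}e^{\|t\|^2-(2\|t\|-b)_+^2/2}$. Therefore
$$\mathbb E\{A_P(t)-\mathbb EP(G)\}^2\le Cb^Ce^{-2\eta_0(\|t\|/b)b^2}.\tag{5}$$
With probability tending to one, all the indicators equal one. Taking $P$ of degree at most two gives $\nabla^2\Lambda_X(t_n)\to\mathbf I_p$.

For the moment bound, rotate so that $t=\|t\|e_1$, and first let $\|t\|\le b$ and $b\ge2$. Put $W(t)=n^{-1}\sum_ie^{t^\top X_i-\|t\|^2/2}$. Its summands with $X_{i1}\le\|t\|-1$ are each at most $e^{-b}$, and their sum has mean $\Phi(-1)$. By Chernoff's bound, $W(t)\ge\Phi(-1)/2$ outside an event of probability $\exp(-e^b/C)$, which is smaller than any power of $1/n$. Also,
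$$\mathbb E\Big\{W(t)\sum_iw_i(t)\|X_i-t\|^{2j}\Big\}=\mathbb E\|G\|^{2j}.$$
On the exceptional event we use $w_i\le1$ and the Cauchy–Schwarz inequality. This gives
$$\mathbb E\sum_iw_i(t)\|X_i-t\|^{2j}\le C_j.\tag{6}$$
By Jensen's inequality, (6) bounds the moments of $\operatorname{tr}\nabla^2\Lambda_X(t)$.

For $\|t\|>b$, put $X^*=\max_iX_{i1}$. By (4), the tilted variance of the first coordinate is at most
$$V:=\sum_iw_i(be_1)(X^*-X_{i1})^2\le2(X^*-b)_+^2+2\sum_iw_i(be_1)(X_{i1}-b)^2.\tag{7}$$
By (6) and the Gaussian tail bound, $V$ has bounded moments. The other coordinates are independent of the weights, so their tilted second moments have bounded moments too.

Finally, $\nabla^2\Lambda_n(t)=S_n^{-1/2}\nabla^2\Lambda_X(S_n^{-1/2}t)S_n^{-1/2}$. Outside an event of probability smaller than any power of $1/n$, we have $\|S_n-\mathbf I_p\|\le n^{-1/3}$ and $\max\|X_i\|\le n^{1/10}$. Then, for $\|t\|\le2b$, the weights at $t$ and at $S_n^{-1/2}t$ agree up to factors $1+o(1)$. So do the two covariances, as quadratic forms. On the exceptional event we use $\|Z_{n,i}\|^2\le np$. ∎

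**Proof of Theorem 1.** (a) On the event $\max|X_i|\le b$, the derivative $W^{(j)}$ equals $A_P$, with $P$ the $j$th Hermite polynomial. Integrate (5) for $j\le3$ and use $\sup|g|^2\le C\int(g^2+g'^2)$. For each $0<r<1$, this gives
$$\sup_{|t|\le rb}|\Lambda_X''(t)-1|=O_P(b^Ce^{-\eta_0(r)b^2}).\tag{8}$$
Since $s^2=\Lambda_X''(0)$, letting $r\downarrow\rho$ proves the upper bound on $u_n$.

For the lower bound when $\rho=0$, put $t_0=\inf R_n$. By Lemma 1(a) of Chan et al. (2023) and the central limit theorem, $\sqrt n\{\Lambda_n(t_0)-t_0^2/2\}$ is asymptotically normal with variance $e^{t_0^2}-1-t_0^2-t_0^4/2>0$. Now apply (3).

If $\rho>0$, fix $0<r<\rho$ and put $t=rb$. Since $\Lambda_X(t)=t\overline X_n+\Lambda_n(st)$, (3) gives
$$|\log W(t)|\le R^{3/2}U_R^{1/2}+O_P(b^2e^{-b^2/4}).$$
As $\eta_0(r)<1/4$ and $r$ can be close to $\rho$, it suffices to show that $\mathbb P(|W(t)-1|\le L)\to0$ for $L=e^{-(\eta_0(r)+\gamma)b^2}$ and each $\gamma>0$.

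Write $W(t)=\sum_iY_i$, and let $\mathcal Q(Y;l)$ be the largest mass that $Y$ gives to an interval of length $l$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that
$$\mathcal Q\Big(\sum_iY_i;L'\Big)\le\frac{CL'}{l\sqrt{n\{1-\mathcal Q(Y_1;l)\}}},\qquad0<l\le L'.$$
Take $l=n^{-1}e^{txb-t^2/2}$ with $0<x<1$. An interval of length $l$ misses $\{Y_1<l\}$ or $\{Y_1>2l\}$, so $1-\mathcal Q(Y_1;l)\ge e^{-x^2b^2/2+o(b^2)}$. The denominator is thus at least
$$\exp[b^2\{-\tfrac14+rx-\tfrac12r^2-\tfrac14x^2+o(1)\}].$$
The supremum over $x$ of the constant in braces is $-\eta_0(r)$. Choose $x$ within $\gamma/2$ of attaining it, and take $L'=\max(l,2L)$. The bound then tends to zero.

(b) Consider $\int_{|t|\le R/s}(\Lambda_X'')^j$ for $j=1,2$. By (8), the range $|t|\le(1-\epsilon)b$ contributes $2(1-\epsilon)b+o_P(1)$. By (6), the range $(1-\epsilon)b\le|t|\le b$ contributes at most $C\epsilon b$ in expectation. For $t\ge b$, (7) gives $\Lambda_X''\le V$, and
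$$\int_b^\infty\Lambda_X''=X^*-\Lambda_X'(b)\le V^{1/2}.$$
The range $t\le-b$ is symmetric. Both integrals are therefore $2b+o_P(b)$, and (2) gives the claim.

(c) Lemma 1, Jensen's inequality and bounded convergence give $\mathbb E_0(H_R^2+D_R^2)\to0$. By Chebyshev's inequality, the critical value of $T_R$ is at most $\sqrt{2/\alpha}$. ∎

### 6.2 Proofs for Section 3: the optimal rate

**Lemma 2.** *Let $c_n\to\infty$ with $c_n=O(b)$, and suppose that the convex hull of the residuals of every accepted sample contains $c_n\mathcal B$. Then $\limsup c_n^p\beta_n^{1/n}\le\Theta(f)$. If $p=1$ and $f$ is maximal at the midpoint of $\mathcal C$, it suffices that the residuals have range at least $2c_n$.*

*Proof.* An accepted sample in $\mathcal C$ has $\overline X_n+c_nS_n^{1/2}\mathcal B\subset\mathcal C$, so $\|S_n\|\le C/c_n^2$. By the inequality of the means and uniform continuity, $\prod_if(X_i)\le\{f(\overline X_n)+o(1)\}^n$. Moreover,
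$$\{f(\overline X_n)+o(1)\}\det S_n^{1/2}\le c_n^{-p}\{(2\pi e)^{-p/2}\Theta(f)+o(1)\}.$$
Under the alternative hypothesis of the lemma, the same bounds follow from $2c_nS_n^{1/2}\le|\mathcal C|$ and $\Theta(f)=\sqrt{2\pi e}\,|\mathcal C|\max f/2$.

By the Wishart formula, the image of Lebesgue measure under $(X_i)\mapsto(\overline X_n,S_n)$ has density $d_n(\det S)^{(n-p-2)/2}$, where
$$d_n=\frac{n^{np/2}\pi^{(n-1)p/2}}{\Gamma_p((n-1)/2)},\qquad d_n^{1/n}\to(2\pi e)^{p/2}.$$
Integrating over the bounded set of possible $(\overline X_n,S_n)$ proves the lemma. ∎

**Proof of Theorem 2.** (a) Let $x_0+A\mathcal B$ lie in the interior of $\mathcal C$, and put $c=(1+\epsilon)b$. Let $f_n$ be the $N_p(x_0,A^2/c^2)$ density. Under $f_n$, with probability tending to one, all observations lie in $x_0+A\mathcal B$. The law of large numbers then gives
$$\frac1n\sum_i\log\frac{f(X_i)}{f_n(X_i)}=\log\{(2\pi e)^{p/2}f(x_0)c^{-p}\det A\}+o_P(1).$$
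The test accepts with probability at least $1-\alpha$ under $f_n$. Change measure, let $\epsilon\to0$, and take the supremum over $x_0$ and $A$.

(b) Take any sequence of accepted samples, and put $\lambda_n(\tau)=R^{-2}\Lambda_n(R\tau)$ on $\mathcal B$. By Theorem 1(b) or (c), $\lambda_n(xe_j)\to x^2/2$ for $|x|<1$, and the mixed second derivatives of $\lambda_n$ tend to zero in $L^2(\mathcal B)$.

Since $\Lambda_n(\pm Re_j/2)\ge\frac R2\max_i(\pm Z_{n,ij})-\log n$, all residuals are $O(R)$. Hence the $\lambda_n$ are uniformly Lipschitz. Any subsequential limit has vanishing mixed derivatives, so it is the sum of its restrictions to the axes. Thus $\lambda_n\to\|\tau\|^2/2$ uniformly on $\mathcal B$. For $0<r<1$, uniformly over unit vectors $v$,
$$\max_i\frac{v^\top Z_{n,i}}R\ge\frac{\lambda_n(v)-\lambda_n(rv)}{1-r}\to\frac{1+r}2 .$$
So the convex hull contains $(1-o(1))b\mathcal B$, and Lemma 2 applies.

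(c) The statistic is $SW=(a^\top z)^2/n$, where $z$ is the vector of ordered residuals and $a$ is a fixed unit vector. Under $H_0$, $n(1-SW)=O_P(\log\log n)$ (Leslie et al., 1986). Hence each accepted $z$ is within distance $n^{o(1)}$ of $\pm\sqrt n\,a$. Two ordered centred vectors have a nonnegative inner product, so the sign is the same for all accepted $z$. Any two of them are therefore within $n^{o(1)}$ of each other.

With probability at least $1-\alpha-o(1)$, a normal sample is accepted and has at least $n^\epsilon$ residuals above $(1-\epsilon)b$ and as many below $-(1-\epsilon)b$. Every accepted sample thus has residuals beyond both of $\pm\{(1-\epsilon)b-1\}$. Apply Lemma 2. ∎

### 6.3 Proofs for Section 3: extremal triples

Write $z=x+iy$. For an extremal triple, put
$$g(z)=\eta+\tfrac12y^2-\tfrac12(|x|-\rho)_+^2 .$$

**Lemma 3.** *There is a continuous subharmonic function $h$ on $\mathbb C$, even in $x$ and in $y$, with $|\nabla h|\le C(1+|z|)$, such that*

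(i) *$h=0$ on $[-\kappa,\kappa]$, and $h<0$ on the rest of $\mathbb R$;*

(ii) *$h\le g$, $g-h\to0$ at infinity, and $g(\kappa)>0$;*

(iii) *$h$ is harmonic outside $[-\kappa,\kappa]\cup\{h=g\}$.*

*Proof.* Replacing $h(z)$ by $c^2h(z/c)$ multiplies $\theta$ by $c$, so assume $\theta=2/\pi$. Let $\Pi$ be the open first quadrant. For $\zeta\in\Pi$, put $\Delta(\zeta)=\sqrt{(\zeta^2+k^2)(\zeta^2+1)}$, with the branch that is positive on the positive axis, and
$$\xi(\zeta)=\Delta(\zeta)\int_1^\infty\frac{\omega(u)\,du}{u^2+\zeta^2},\qquad\sigma(\zeta)=\Delta(\zeta)\int_0^k\frac{\omega(u)\,du}{u^2+\zeta^2},\qquad\omega(u)=\frac{2u^2}{\pi\sqrt{|(u^2-k^2)(u^2-1)|}} .$$
Apply Cauchy's formula to $\zeta/\Delta(\zeta)$, viewed as a function of $\zeta^2$ with cuts $(-\infty,-1]$ and $[-k^2,0]$. It gives $\xi-\sigma=\zeta$. Hence both functions are continuous on $\overline\Pi$. By (1), $\xi(0)=\kappa$ and $\sigma(\zeta)=\rho+O(|\zeta|^{-2})$ at infinity.

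*The conformal map.* On the boundary of $\Pi$, the formulas show the following.

- The function $\xi$ is nonnegative on $[0,\infty)\cup[0,ik]$, and $\xi(ik)=0$.
- On $[ik,i]$ it lies on the nonnegative imaginary axis, and $\xi(i)=i$.
- For $y>1$, $\xi(iy)=\sigma(iy)+iy$ with $0<\sigma(iy)<\rho$.

Let $\Gamma$ be the curve $\{\xi(iy):y\ge1\}$, and let $\Omega=\{z\in\Pi:y<1\text{ or }x>\sigma(iy)\}$. The boundary image winds once around points of $\Omega$, and not at all around exterior points off the image. By the argument principle and the open mapping theorem, $\xi$ maps $\Pi$ conformally onto $\Omega$. By Carathéodory's theorem, it is a homeomorphism of the closures. Let $\zeta(z)$ be its inverse.

*Definition of $h$.* On $\overline\Omega$ put $h(z)=-\operatorname{Re}\int_\kappa^z\zeta(z')dz'$, so that $\nabla h=(-\operatorname{Re}\zeta,\operatorname{Im}\zeta)$. Then:

- on $[0,\kappa]$, $h=0$ and $h_y\ge0$;
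- on $(\kappa,\infty)$, $h_x<0$ and $h_y=0$;
- on $[0,i]$, $h_x=0$;
- on $\Gamma$, $\nabla h=(0,y)$, so $h=\tilde\eta+y^2/2$ for a constant $\tilde\eta$.

Extend $h$ by $\tilde\eta+y^2/2$ to the rest of the quadrant, and then evenly. The extension is $C^1$ off $[-\kappa,\kappa]$. Its distributional Laplacian is Lebesgue measure on the added region and its reflections, plus $2h_y(x+i0)dx$ on $[-\kappa,\kappa]$. This proves subharmonicity, the gradient bound and (i). It also proves (iii), once we know that $\tilde\eta=\eta$.

*The constant.* The function $\Delta\cdot(\zeta\xi'-\xi)=\Delta\cdot(\zeta\sigma'-\sigma)$ is analytic in $\zeta^2$ off $(-\infty,-1]$ by its first form, and off $[-k^2,0]$ by its second. It is thus entire in $\zeta^2$. Its behaviour at $0$ and at infinity shows that it equals $-(\rho\zeta^2+k\kappa)$.

Now $-2h(\xi(\zeta))-\operatorname{Re}(\zeta\xi)$ is the real part of a primitive of $\zeta\xi'-\xi$. It equals $0$ at $\zeta=ik$ and $-2\tilde\eta$ at $\zeta=i$. Therefore
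$$2\tilde\eta=\int_k^1\frac{k\kappa-\rho y^2}{\sqrt{(y^2-k^2)(1-y^2)}}\,dy=k\kappa K'-\rho E'=2\eta .$$

*Proof of (ii).* In $\Omega$ we have $\zeta(z)=z-\rho+O(|z|^{-2})$. So $h+\operatorname{Re}(z-\rho)^2/2$ has a limit at infinity, and following $\Gamma$ shows that the limit is $\eta$. Hence $g-h\to0$.

Next, $(g-h)_y=\operatorname{Im}\sigma(\zeta(z))$ in $\Omega$, while $g=h$ in the rest of the quadrant. The function $\operatorname{Im}\sigma$ is bounded and harmonic in $\Pi$. Its boundary values are negative on $(0,i)$ and zero elsewhere, so it is negative in $\Pi$. Thus $g-h$ decreases to zero along upward vertical rays, and does so strictly inside $\Omega$. This proves (ii). ∎

**Proof of Proposition 1.** Put $\phi_b(x)=b\phi(bx)$. Let $\tilde\mu$ be the image of $\mu$ under $x\mapsto x/b$, and let $\nu=\tilde\mu/\phi_b$. Then
$$\mathcal E_\mu(b\tau)=(\nu*\phi_b)(\tau)-1 .$$

(a) Decrease $\theta$ slightly, to get a triple $(\rho_1,\kappa_1,\eta_1)$ with $\rho_1<\rho$, $\eta_1<\eta$ and $\kappa_1>\kappa'$. Let $h$ be its function from Lemma 3. We use the following case of the theorem of Ohsawa and Takegoshi (1987). If $\psi$ is subharmonic on $\mathbb C$ and $\psi(z_0)=0$, there is an entire $F$ with $F(z_0)=1$ and
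$$\int_{\mathbb C}|F|^2e^{-\psi}(1+|z-z_0|^2)^{-2}dx\,dy\le C,$$
where $C$ is absolute. Take $\psi=b^2h$ and $z_0=\kappa_1$. The mean value inequality on discs of radius $b^{-2}(1+|z|)^{-1}$ gives
$$|F(z)|^2\le Cb^4(1+|z|)^6e^{b^2h(z)}.$$
By Cauchy's estimate, $|F|\ge1/2$ on a real interval of length $b^{-4}/C$ around $\kappa_1$.

For a small fixed $\delta>0$, put
$$q(z)=(z-\kappa')\Big(\frac{e^{\delta b^2z}-1}{\delta b^2z}\Big)^9F(z)\overline{F(\bar z)} .$$
Then $q\le0$ on $(-\infty,\kappa']$, $q\ge0$ on $[\kappa',\infty)$, and
$$|q(z)|\le Cb^4(1+|z|)^{-2}e^{b^2\{h(z)+9\delta x_+\}}.\tag{9}$$
For large $b$, it follows that
$$\int_{\mathbb R}q\ge b^{-C}e^{9\delta b^2\kappa_1}-Cb^4e^{9\delta b^2\kappa'}\ge1 .$$

Put $\rho_2=\rho_1+9\delta$. Since $h\le g$, (9) gives
$$|q(z)e^{b^2z^2/2}|\le Cb^4(1+|z|)^{-2}e^{b^2(\eta_1+\rho_2|x|)}.$$
By the Paley–Wiener theorem, $q=\lambda*\phi_b$ for a function $\lambda$ supported in $[-\rho_2,\rho_2]$. Inversion on the line $\operatorname{Re}z=\tau$ gives $\lambda(\tau)=\int q(\tau+iy)\phi_b(y)dy$. So (9) yields $|\lambda|\le Cb^5e^{b^2(\eta_1+9\delta\rho_2)}$. For $\nu\ge0$ supported in $(-\infty,\kappa']$, we conclude that
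$$1\le\int q\,dx-\int q\,d\nu=\int\lambda\,(1-\nu*\phi_b)\,d\tau\le Cb^5e^{b^2(\eta_1+9\delta\rho_2)}\sup_{|\tau|\le\rho_2}|\mathcal E_\mu(b\tau)| .$$
Choose $\delta$ so that $\rho_2<\rho$ and $\eta_1+9\delta\rho_2<\eta$.

(b) Increase $\theta$ slightly, keeping $\kappa_1<\kappa'$, and let $I=[-\kappa',\kappa']$. It suffices to approximate $1-(1-b^{-4})\mathbf 1_I*\phi_b$ on $[-\rho_1,\rho_1]$, within $e^{-\eta_1b^2}$, by $\nu_1*\phi_b$ for some measure $\nu_1\ge0$ on $I$. By the Hahn–Banach theorem, this follows if every signed measure $\lambda$ on $[-\rho_1,\rho_1]$ with $q:=\lambda*\phi_b\ge0$ on $I$ satisfies
$$b^{-4}\int_Iq+\int_{\mathbb R\setminus I}q\ge-\tfrac12e^{-\eta_1b^2}\|\lambda\|.\tag{10}$$

Normalize $\lambda$ so that the larger of $\sup_{[-\kappa_1,\kappa_1]}|q|$ and $be^{-\eta_1b^2}\|\lambda\|$ equals one. The formula for $\phi_b$ gives $|q|\le e^{b^2g}$ on $\mathbb C$. By Lemma 3 and the maximum principle for $b^{-2}\log|q|-h$, it follows that $|q|\le e^{b^2h}$. In particular, $\int_{\mathbb R\setminus I}|q|\le e^{-b^2/C}$.

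If the second normalizing quantity equals one, this proves (10). Otherwise $q$ takes the value one in $[-\kappa_1,\kappa_1]$. Cauchy's estimate gives $|q'|\le Cb^2$ on $I$, so $\int_Iq\ge b^{-2}/C$, and the left side of (10) is positive. This argument is modelled on the restricted range inequalities of Mhaskar and Saff (1987). ∎

### 6.4 Proofs for Section 3: other radii

Put $\ell=\lceil\log^2n\rceil$. Say that a sample *follows* a law $Q$ on $[-c,c]$ if it lies in $[-c,c]$ and its distribution function is uniformly within $2\ell/n$ of that of $Q$. Write $\operatorname{Ent}$ for differential entropy.

**Lemma 4.** *Let $Q_n$ have a density on $[-c_n,c_n]$ and converge weakly to $N(0,1)$, with $\liminf\operatorname{Ent}(Q_n)\ge\frac12\log(2\pi e)$. If $U_R$ accepts every sample that follows $Q_n$, then $\liminf c_n\beta_n^{1/n}\ge\Theta(f)$.*

*Proof.* Write $n=n_1+\dots+n_m$ with $\ell\le n_j\le2\ell$. Cut $[-c_n,c_n]$ into consecutive intervals of $Q_n$-mass $n_j/n$. Let $\mathcal A$ be the event that the $j$th interval contains exactly $n_j$ observations, for every $j$. Samples in $\mathcal A$ follow $Q_n$. These counts are the multinomial mode, so $Q_n^n(\mathcal A)\ge(n+1)^{-m}=e^{-o(n)}$. Given $\mathcal A$, each observation still has law $Q_n$.

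Let $[x_0-a,x_0+a]$ lie in the interior of $\mathcal C$. By invariance, we may replace $f$ by the density $(a/c_n)f(x_0+ay/c_n)$. Jensen's inequality under $Q_n^n(\cdot\mid\mathcal A)$ gives
$$\frac1n\log\beta_n\ge o(1)+\operatorname{Ent}(Q_n)+\log\frac a{c_n}+\int\log f(x_0+ay/c_n)\,Q_n(dy).$$
The integral tends to $\log f(x_0)$. Take the supremum over $x_0$ and $a$. ∎

Next we record a smoothing estimate. Suppose that a sample $Y$ has $|\mathcal E_Y|\le\delta<1$ on $[t-a,t+a]$. Since $|M_Y(x+iy)|\le M_Y(x)$, we have $|\mathcal E_Y|\le1+2e^{a^2/2}$ on the disc $|z-t|\le a$. The two-constants theorem in the two half-discs gives
$$|\mathcal E_Y(z)|\le C\delta^{1-Cr},\qquad|z-t|\le r\le a/2,\tag{11}$$
where $C$ depends only on $a$.

**Lemma 5.** *Let $\rho<1$, $c_n\le b$ and $c_n^2/\log b\to\infty$. Let $\mu_n$ be a finite measure on $[-c_n,c_n]$ that dominates $(1-b^{-4})\phi(x)dx$ there. Suppose that, for some $\gamma>0$,*
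$$\sup_{|t|\le R+2}\big\{|\mathcal E_{\mu_n}(t)|+n^{-1}e^{|t|c_n-t^2/2}\big\}\le n^{-\gamma}u_n^{1/2}.$$
*Then $\liminf c_n\beta_n^{1/n}\ge\Theta(f)$.*

*Proof.* Normalize $\mu_n$ and convolve it with the uniform law on $[-1/n,1/n]$, to obtain $Q_n$. This is a mixture of a smoothed truncated normal law and a law of weight $O(b^{-4})$ with density at most $n$. Entropy is concave and does not decrease under convolution. So $Q_n$ satisfies the convergence and entropy conditions of Lemma 4.

If $Y$ follows $Q_n$, integration by parts gives $|M_Y(t)-M_{Q_n}(t)|\le C\ell n^{-1}e^{|t|c_n}$. Hence $|\mathcal E_Y|\le\delta:=C\ell n^{-\gamma}u_n^{1/2}$ on $[-R-2,R+2]$. Apply (11) with $a=1$ and $r=1/\log(1/\delta)$, followed by Cauchy's estimate. This gives
$$|\Lambda_Y''-1|\le C\delta\log^2n\quad\text{on }[-R-1,R+1].$$
In particular, the variance of $Y$ is $1+O(\delta\log^2n)$. Thus $U_R\le CR\delta^2\log^4n<u_n$ for large $n$, and Lemma 4 applies. ∎

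**Proof of Theorem 3.** The case $\rho=1$ is Theorem 2(b). Write $\kappa=\kappa(\rho)$.

*The case $0<\rho<1$.* By Lemma 3(ii), $\kappa<\rho+\sqrt{2\eta_0(\rho)}\le1$. By (3) and Theorem 1(a), the residuals $Z$ of an accepted sample have $|\mathcal E_Z|\le e^{-(\eta_0(\rho)-o(1))b^2}$ on $[-R,R]$. Apply Proposition 1(a) to $Z$ and to $-Z$. Their convex hull contains $[-\kappa'b,\kappa'b]$ for each $\kappa'<\kappa$ and all large $n$. Lemma 2 gives the upper bound on $\beta_n$.

For the lower bound, let $\kappa<\kappa'<1$ and $c_n=\kappa'b$, and take $\mu_n$ from Proposition 1(b). We have
$$-\tfrac12+\max_{0\le\tau\le\rho}(\kappa'\tau-\tfrac12\tau^2)<-\tfrac12(1-\rho)^2\le-\eta_0(\rho).$$
So Theorem 1(a) verifies the hypothesis of Lemma 5. Let $\kappa'\downarrow\kappa$.

*The case $\rho=0$.* In (1), $\eta/\kappa^2\to\infty$ as $k\to0$. There are therefore extremal triples with $\eta=1/4$ and arbitrarily small $\kappa$. Proposition 1(b) and Lemma 5 then give $b\beta_n^{1/n}\to\infty$.

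*The case $\rho>1$: an extremal profile.* Define $v_*(\tau)=(a_0-a_1\tau)_+$ on $[0,\rho)$ as follows. If $\rho\le\varphi$, take $a_0=\kappa/\rho$ and $a_1=0$. Otherwise take
$$a_0=(4r\kappa-3)/r^2,\qquad a_1=6(r\kappa-1)/r^3 .$$
In the second case, $r\kappa$ is the smaller root of $4x^2-(6+2r^2)x+3+r^3$. This polynomial equals $(r-1)(r^2-r-1)>0$ at $x=1$. At $x=3/2$ it equals $r^3-3r^2+3$, which is nonpositive and vanishes at $r=\rho_*$. Hence $1<r\kappa\le3/2$, and $v_*$ is linear on $[0,r]$ and zero beyond $\rho_*$.

In both cases $0<a_0<1$, $a_1\ge0$ and $\kappa<1$. Direct integration over $[0,\rho)$ gives
$$\int v_*=\kappa,\qquad\int(2v_*-v_*^2)=1,\qquad\int\tau v_*\le\tfrac12,\tag{12}$$
with equality in the last relation when $a_1>0$.

*The case $\rho>1$: upper bound.* For an accepted sample, put $v(\tau)=\frac12\{\Lambda_n''(b\tau)+\Lambda_n''(-b\tau)\}$ on $[0,R/b]$. Theorem 1(b) and concavity give $\int(2v-v^2)\ge1-o(1)$. Moreover,
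$$t\Lambda_n'(t)-\Lambda_n(t)=\sum_iw_i(t)\log\{nw_i(t)\}\le\log n,$$
which gives $\int\tau v\le1/2$. Now integrate the pointwise inequality
$$2v-v^2\le2(1-a_0+a_1\tau)v+(a_0-a_1\tau)_+^2,$$
in which equality holds for $v_*$. Comparison with (12) gives $\int v\ge\kappa-o(1)$. The range of the residuals is at least $\int_{-R}^R\Lambda_n''=2b\int v$, so the last part of Lemma 2 applies.

*The case $\rho>1$: lower bound.* For small $\epsilon$, the function $v_1=(1-3\epsilon)\mathbf 1_{[0,1+\epsilon]}$ has $\int\tau v_1<1/2$ and $\int(2v_1-v_1^2)>1$. Mix $v_*$ with a small proportion of $v_1$, and approximate the result in $L^2$. We obtain $T<\rho$ and a continuous $v:[0,T]\to(0,1]$ with $v(0)=1$ such that
$$\int_0^T\tau v<\tfrac12,\qquad\int_0^T(2v-v^2)>1,$$
and such that $\kappa':=\int_0^Tv$ is as close to $\kappa$ as we wish.

Let $\psi$ be the even function on $[-\kappa',\kappa']$ with $\psi(0)=0$ whose derivative on $[0,\kappa']$ is the inverse of $\tau\mapsto\int_0^\tau v$. Then $1\le\psi''\le C$, $\psi''(0)=1$ and $\psi(\kappa')=\int_0^T\tau v<1/2$. Put $c_n=\kappa'b$, and let $Q_n$ have density proportional to $e^{-b^2\psi(x/b)}$ on $[-c_n,c_n]$. By dominated convergence, $Q_n$ satisfies the convergence and entropy conditions of Lemma 4.

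Laplace's method gives $\Lambda_{Q_n}''(b\tau)\to v(|\tau|)$, boundedly, for $|\tau|<T$. It also shows that the tilted second moment about $c_n$ at $t=Tb$ tends to $v(T)\le1$.

Let $Y$ follow $Q_n$. For $|t|\le Tb$ and $j\le2$, integration by parts gives
$$|M_Y^{(j)}(t)-M_{Q_n}^{(j)}(t)|\le n^{-1}b^Ce^{|t|c_n},$$
whereas $M_{Q_n}(t)\ge b^{-C}e^{|t|c_n-b^2\psi(\kappa')}$. The ratio of these bounds is at most a negative power of $n$. The two limits just stated therefore hold for $Y$ as well, and its standard deviation $s$ tends to one.

By (4) and its mirror image, $\Lambda_Y''(t)\le1+o(1)$ for all $|t|\ge Tb$. The integrand in (2) is nonpositive there. Hence, for large $n$,
$$U_R-2R\le-2b\int_0^T(2v-v^2)+o(b)<u_n-2R,$$
by Theorem 1(b). Apply Lemma 4 and let $\kappa'\to\kappa$.

The final assertion of the theorem follows by passing to subsequences along which $R/b$ converges in $[0,\infty]$. ∎

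**Proof of Theorem 4.** Put $m_n=\log n/(2\log\log n)$, so that $2\sqrt{m_n}=b/\sqrt{\log\log n}$. Fix a small $\epsilon>0$. By Theorem 1(a), $u_n=n^{-1+o(1)}$.

*Upper bound.* By (3) and (11), there is $r>0$ such that the residuals of every accepted sample satisfy $|\mathcal E_Z(z)|\le n^{-1/2+\epsilon}$ for $|z|\le r$. Now
$$\mathcal E_Z(z)=\sum_{j\ge1}\bar h_j\frac{z^j}{\sqrt{j!}},$$
where $\bar h_j$ is the sample mean of the $j$th orthonormal Hermite polynomial. Let $m=\lfloor(1-4\epsilon)m_n\rfloor$. For $1\le j\le2m+1$, Cauchy's estimate gives
$$|\bar h_j|\le\sqrt{j!}\,r^{-j}n^{-1/2+\epsilon}\le n^{-\epsilon+o(1)}.$$

Let $x_m\sim2\sqrt m$ be the largest zero of the Hermite polynomial of degree $m+1$. Gauss quadrature provides a polynomial $P$ of degree $m$ with $\mathbb EP(G)^2=1$ and $\mathbb E\{GP(G)^2\}=x_m$. By hypercontractivity, $P(G)^2$ and $GP(G)^2$ have $L^2$-norms at most $C^m=n^{o(1)}$. Expanding in Hermite polynomials, the sample means of $P(Z)^2$ and $ZP(Z)^2$ are $1+o(1)$ and $x_m+o(1)$. Thus $\max_iZ_{n,i}\ge(2-o(1))\sqrt m$, and the same holds for $-Z$. Apply Lemma 2.

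*Lower bound.* Let $m=\lceil(1+4\epsilon)m_n\rceil$ and $c_n=2(1+\epsilon)\sqrt m$. The restricted range inequality for the Gaussian weight (Mhaskar and Saff, 1987) gives $\gamma>0$ such that, for large $m$ and all polynomials $q$ of degree at most $2m$,
$$\int_{|x|>c_n}|q|\phi\le e^{-\gamma m}\int_{|x|\le c_n}|q|\phi .$$
Since $e^{-\gamma m}\le b^{-4}$, the functional
$$q\mapsto\int q\phi-(1-b^{-4})\int_{-c_n}^{c_n}q\phi$$
is nonnegative on those $q$ that are nonnegative on $[-c_n,c_n]$. By the Riesz theorem for the truncated moment problem, it is represented by a positive measure on that interval.

Adding back the subtracted part gives a probability measure $\mu_n\ge(1-b^{-4})\phi(x)dx$ on $[-c_n,c_n]$ that matches the first $2m$ normal moments. For $|t|\le R+2$,
$$|\mathcal E_{\mu_n}(t)|\le\sum_{j>2m}\frac{|t|^j(c_n^j+j^{j/2})}{j!}\le e^{-m\log m+O(m)}=n^{-1/2-2\epsilon+o(1)}.$$
Also $n^{-1}e^{(R+2)c_n}=n^{-1+o(1)}$, so Lemma 5 applies. Let $\epsilon\to0$ in both bounds. ∎
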